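\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FB}{\mathcal{F}_{\mathrm{Bethe}}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\BP}{\mathrm{BP}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{The Query Complexity of Ferromagnetic Free Energy is Quasi-Polynomial on Every Graph\\ and Polynomial in the Bethe Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

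\begin{abstract}
The free energy $\F=\log Z$ governs the thermodynamics of an Ising model. Jain, Koehler and Mossel showed that for a dense model on $n$ vertices, $\poly(1/\epsilon)$ random vertices determine $\F$ to within $\epsilon n$. How much of the model must be read if it is not dense?

For antiferromagnets, no number of queries independent of $n$ suffices. For ferromagnets of bounded degree, expansions based on the Lee--Yang theorem give a bound exponential in $1/\epsilon$. We show that $(1/\epsilon)^{O(\log(1/\epsilon))}$ neighbor queries, and the same running time, suffice for every ferromagnet with nonnegative fields and total interaction strength $O(n)$. The graph and the temperature are arbitrary, and the field may be zero.

By a different method, we obtain a \emph{polynomial} bound in the entire mean-field regime and on locally tree-like graphs. With uniform edge weights, this lowers the average degree needed for a $\poly(1/\epsilon)$ algorithm from order $n$ to order $1/\epsilon^2$. The main step is an exact local sampler for the belief propagation fixed point, whose expected running time is polynomial in the inverse field and does not depend on the couplings or on $n$. Finally, we show that no quasi-polynomial bound holds if fields of both signs are allowed.
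\end{abstract}

\section{Introduction}

Approximating partition functions is a basic task in statistical physics and in inference. An \emph{Ising model} on the vertex set $[n]$ is the distribution on $\{\pm1\}^n$ given by
\[
P[\sigma]=\frac1Z\exp\Big(\sum_{v<w}J_{vw}\sigma_v\sigma_w+\sum_vh_v\sigma_v\Big),
\]
where $J$ is symmetric with zero diagonal. Its \emph{free energy} is $\F=\log Z$, and its \emph{magnetizations} are $m_v=\E[\sigma_v]$. We call the model a \emph{ferromagnet} if all $J_{vw}\ge0$ and all $h_v\ge0$.

Jerrum and Sinclair \cite{JS} approximate the partition function of any ferromagnet in time polynomial in $n$; see \cite{CZ,FGZ} for faster samplers. For a massive model one would like to avoid reading the input at all. Jain, Koehler and Mossel \cite{JKM} showed that this is possible when the interactions have size $O(1/n)$. Building on \cite{AFKK}, they proved that a random induced model on $\poly(1/\epsilon)$ vertices determines $\F/n$ to within $\epsilon$, where graph limit theory \cite{BCLSV} had given an exponential bound. For dense ferromagnets they deduced a $\poly(1/\epsilon)$ time algorithm. The optimal sample size for the corresponding optimization problems has since been found \cite{BK,BW}.

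Density enters this argument twice. A small induced subgraph of a sparse graph has no edges, and the mean-field approximation on which the proof rests fails in bounded degree. The first difficulty disappears if the algorithm may follow edges. The second cannot be overcome in general: random regular graphs and random regular bipartite graphs look alike locally, but their antiferromagnets have different free energies at low temperature (see \cite{BCKL}). We show that for ferromagnets it can be overcome, at a cost far below exponential.

\subsection{The query complexity: main results}

Write $d_v=\sum_wJ_{vw}$ for the weighted degree of $v$. A \emph{query} names a vertex $v$. It returns $h_v$, $d_v$ and, if $d_v>0$, a random neighbor $w$ chosen with probability $J_{vw}/d_v$. In a graph of maximum degree $\Delta$, a query can be simulated by reading one adjacency list. Running times count arithmetic operations, elementary functions, uniform random draws and operations on vertex names at unit cost.

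Let
\[
\En=\sum_v\Big(h_v+\frac{d_v}2\Big),\qquad \Phi=\F-\En .
\]
The first quantity is the exponent of the all-plus configuration. It is known in the usual normalizations. If $h_v,d_v\le L$ for all $v$, it can also be estimated to within $\epsilon n$ from $O(L^2/\epsilon^2)$ random vertices. The problem is therefore to estimate $\Phi$, which for a ferromagnet lies in $[0,n\log2]$.

\begin{theorem}\label{thm:main}
Let $L\ge1$ and $\epsilon\in(0,1/2]$. There is an algorithm which, for every ferromagnet with $\sum_vd_v\le Ln$, returns $\hat\Phi$ such that with probability at least $9/10$,
\[
|\F-\En-\hat\Phi|\le\epsilon n .
\]
Its number of queries and its running time are at most $(L/\epsilon)^{O(\log(L/\epsilon))}$.
\end{theorem}

The hypothesis says only that the interaction energy is of order at most $n$. Our second result gives a polynomial bound for two large classes of models. Here $\|J\|_F^2=\sum_{v,w}J_{vw}^2$.

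\begin{theorem}\label{thm:poly}
In the setting of Theorem~\ref{thm:main}, suppose that at least one of the following holds:
\begin{enumerate}
\item[(i)] $\|J\|_F^2\le\epsilon^2n$;
\item[(ii)] for all but $\epsilon n$ vertices $v$, the ball of radius $\lceil6\epsilon^{-1}\log(1/\epsilon)\rceil$ around $v$ induces a tree.
\end{enumerate}
Then $\poly(L/\epsilon)$ queries and time suffice to find $\hat\Phi$ such that $|\F-\En-\hat\Phi|=O(\epsilon n)$ with probability at least $9/10$.
\end{theorem}

All implied constants are absolute. The sign condition on the fields is needed, as we deduce in the appendix from a lower bound for matchings due to Behnezhad, Roghani and Rubinstein \cite{BRR}.

\begin{theorem}\label{thm:lower}
Consider models with $J\ge0$, fields of either sign, and $d_v,|h_v|\le L$ for all $v$, where $L\ge2$. There is no constant $A\ge1$ for which $\exp(O(\log^AL))$ queries suffice to estimate $\F$ to within $n$ with probability $9/10$.
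\end{theorem}

\begin{remark}
We do not know whether the bound in Theorem~\ref{thm:main} can be made polynomial. A polynomial running time there would recover the Jerrum--Sinclair theorem for polynomially bounded couplings, by taking $\epsilon\ll1/n$. Our exponents are large, and we have not tried to optimize them.
\end{remark}

\subsection{Examples}

\begin{example}[Uniform weights on an arbitrary graph]
Fix $\beta>0$. As in \cite{JKM}, give each edge of a graph with $m$ edges the weight $\beta n/m$, and let $h=0$. Then $\sum_vd_v=2\beta n$, $\En=\beta n$ and $\|J\|_F^2=2\beta^2n^2/m$. For $m=n^{2-2\delta}$, the sample used in \cite{JKM} has size of order $n^{8\delta}\log n$. With neighbor queries, Theorem~\ref{thm:poly} gives a $\poly(1/\epsilon)$ algorithm as soon as $m\ge2\beta^2n/\epsilon^2$. Theorem~\ref{thm:main} covers every $m$.
\end{example}

\begin{example}[Bounded degree]
Fix the degree and the inverse temperature, which may be critical or supercritical. On large random regular graphs, condition (ii) holds with high probability, so the cost is polynomial in $1/\epsilon$. Now take an expander with short cycles through every vertex. Neither the mean-field nor the Bethe approximation need be accurate, and the graph cannot be cut into small pieces. Theorem~\ref{thm:main} still applies.
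\end{example}

\subsection{Application to inference}

The proof of Theorem~\ref{thm:main} estimates individual magnetizations, at any prescribed vertex.

\begin{theorem}\label{thm:mag}
Let $L\ge1$ and $h,\delta\in(0,1/2]$. Consider a ferromagnet with $d_w\le L$ and $h_w\ge h$ for all $w$. Given a vertex $v$, one can estimate $m_v$ to within a factor $e^{\pm\delta}$, with probability at least $9/10$, in time $(L/h)^{O(\log(L/h))}\,\delta^{-O(1)}$.
\end{theorem}

The exponent of $\delta$ does not depend on the degree, the temperature or the field. Some dependence on $h$ is unavoidable, since the field at a single vertex can break the symmetry of a large system \cite[Appendix~A]{JKM}.

\subsection{The Bethe approximation and belief propagation}

For $a,b\in[0,1]$, write
\[
a\oplus b=\frac{a+b}{1+ab},
\]
so that $\tanh(s+t)=\tanh s\oplus\tanh t$. Put $\eta_v=\tanh h_v$ and $\tau_{vw}=\tanh J_{vw}$. The equations of \emph{belief propagation} (BP) are
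\begin{equation}\label{eq:bp}
x_{v\to w}=\eta_v\oplus\bigoplus_{u\sim v,\ u\ne w}\tau_{uv}x_{u\to v},
\qquad
m^{\BP}_v=\eta_v\oplus\bigoplus_{u\sim v}\tau_{uv}x_{u\to v}.
\end{equation}
We always mean the largest solution, which is the decreasing limit of the iteration started from $x\equiv1$. The \emph{Bethe free energy} $\FB$ is the maximum of the energy plus the Bethe entropy over locally consistent vertex and edge marginals. Theorem~\ref{thm:poly} will follow from the next result, which holds on every graph.

\begin{theorem}\label{thm:bp}
Consider a ferromagnet of maximum degree at most $\Delta$, where $\Delta\ge1$, with arbitrary couplings and given by weighted adjacency lists. Let $h,\epsilon\in(0,1/2]$.
\begin{enumerate}
\item[(a)] If $h_w\ge h$ for all $w$, then for any given $v$ one can produce a random bit with mean exactly $m_v^{\BP}$ in expected time $\Delta h^{-O(1)}$.
\item[(b)] For arbitrary nonnegative fields, one can estimate $\FB-\En$ to within $\epsilon n$, with probability at least $99/100$, in expected time $\Delta\epsilon^{-O(1)}$.
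\end{enumerate}
\end{theorem}

BP is known to converge on ferromagnets in a number of rounds independent of $n$ \cite{DM,Koehler}. However, evaluating those rounds directly at one vertex takes time exponential in their number.

\subsection{Connection to graph limits and local algorithms}

The free energy density of a bounded-degree ferromagnet is continuous under local convergence of graphs. This follows from the Lee--Yang theorem and the locality of the Taylor coefficients of $\log Z$; see \cite{CF} for the principle, and \cite{Barvinok,PR,LSS,SS} for its algorithmic forms. To reach error $\epsilon n$, one adds a field $\epsilon$ and expands to order $O(\epsilon^{-1}\log(1/\epsilon))$. This gives $\Delta^{O(\epsilon^{-1}\log(1/\epsilon))}$ queries. We know of no earlier bound that holds on all bounded-degree graphs at all temperatures and is subexponential in $1/\epsilon$.

Lelarge and Zhou \cite{LZ} used correlation decay to estimate free energies in sublinear time. There is also a growing literature on local samplers, for example \cite{AJ,ELS}. Bounds of this kind are usually polynomial for fixed parameters inside a region of uniqueness, and deteriorate rapidly near its boundary. For us the distance to the boundary is the added field $\epsilon$, so this deterioration is exactly what has to be controlled.

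\subsection{Overview of the techniques}

Both algorithms begin at a very large field, where the answer is trivial, and lower the field in logarithmically many stages. Each stage is a randomized procedure which calls the previous one. The total cost is the product of the numbers of calls.

For Theorem~\ref{thm:main}, we derive an exact recursion for ratios of correlation functions, in the spirit of the Heilmann--Lieb recursion for matchings \cite{HL}. Unfolding it would produce an exponentially large tree. Its linearization, however, is a short random walk with signs. Simulating this walk performs a step of Newton's method and improves an error $\alpha$ to $\alpha^{3/2}$. The Lee--Yang theorem then lets us extrapolate to a field smaller by a constant factor, while the error grows from $\alpha^5$ to $\alpha$. Four Newton steps pay for one extrapolation, so the error never accumulates. Each stage makes polynomially many calls.

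For Theorem~\ref{thm:bp}, a stage may make only a constant number of calls, so it cannot simulate the walk step by step. We instead maintain a sampler for the \emph{endpoint} of the walk. The operation $\oplus$ has the property that its deviation from linearity is bounded by the probability that the walk stops there. Away from stopping points, a change of field alters the transition probabilities only by factors that telescope. A walk of the new stage can therefore be assembled from a constant expected number of old walks, with rejection steps at their endpoints.

Several ingredients are borrowed. Solving linear systems by random walks is due to von Neumann and Ulam \cite{FL}, and its use for iterative refinement to Halton \cite{Halton}. Extrapolation across a zero-free region underlies Barvinok's method \cite{Barvinok}, and a version using approximate real values appears in \cite{YZ}. Correcting estimates while slowly changing a parameter is familiar from \cite{JSV}, and Newton's method for monotone systems from \cite{ESY}. The concavity of $\oplus$ is the tree case of the GHS inequality, and is also central to \cite{DM,Koehler}. Our manipulations of coins are elementary Bernoulli factories \cite{KO,MP}.

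\section{Preliminaries}

For $J\ge0$, define the multi-affine polynomial
\[
Q(z)=\sum_{S\subseteq[n]}e^{-2J(S,S^c)}\prod_{v\in S}z_v,
\qquad J(S,S^c)=\sum_{v\in S,\ w\notin S}J_{vw}.
\]
Taking $S$ to be the set of minus spins shows that $\Phi=\log Q(z)$ at $z_v=e^{-2h_v}$.

\begin{theorem}[Lee and Yang \cite{LY}]
If $J\ge0$ and $|z_v|<1$ for all $v$, then $Q(z)\ne0$.
\end{theorem}

Fix $v$ and write $Q=Q_0+z_vQ_1$, where $Q_0$ and $Q_1$ do not involve $z_v$. On the open unit polydisc the theorem gives
\begin{equation}\label{eq:ly}
Q_0\ne0,\qquad |Q_1|\le|Q_0| ,
\end{equation}
and the inequality extends to the closed polydisc by continuity. To \emph{pin} $v$ is to force $\sigma_v=+1$, that is, to set $z_v=0$. We keep the definition $\Phi=\log Q(z)$ for models with pinned vertices.

\begin{lemma}\label{lem:basic}
Consider a ferromagnet, possibly with pinned vertices.
\begin{enumerate}
\item[(a)] Pinning a vertex changes $\Phi$ by at most $\log2$.
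\item[(b)] Let $m_v(t)$ be the magnetization after $t\ge0$ is added to every field. Then
\[
\Phi=\int_0^\infty\sum_v\big(1-m_v(t)\big)\,dt,
\qquad 0\le1-m_v(t)\le1-\tanh t\le\min\{1,2e^{-2t}\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=z_vQ_1/Q_0$, which lies in $[0,z_v]$ by \eqref{eq:ly}. Pinning $v$ divides $Q$ by $1+r\le2$, which proves (a). Next, $m_v=(1-r)/(1+r)$, and this is at least $\tanh t$ when $z_v\le e^{-2t}$. Finally, $\log Q(e^{-2t}z)$ tends to $0$ as $t\to\infty$ and has derivative $-\sum_v(1-m_v(t))$.
\end{proof}

Let $H(y)$ be the entropy of a spin with mean $y$. The \emph{variational free energy} is
\[
\F^*=\max_{y\in[-1,1]^n}\Big[\tfrac12y^TJy+h\cdot y+\sum_vH(y_v)\Big].
\]
Restricting the Bethe maximization to product marginals shows that $\En\le\F^*\le\FB$. We use the following two published facts.

\begin{theorem}\label{thm:known}
For every ferromagnet, $\FB\le\F$ \textup{(Ruozzi \cite{Ruozzi})}, and the maximum defining $\FB$ is attained by the marginals of the largest solution of \eqref{eq:bp} \textup{(Koehler \cite{Koehler})}.
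\end{theorem}

After $t$ is added to every field, $\FB(t)$ is a maximum of affine functions of $t$. By Theorem~\ref{thm:known}, it has $\sum_vm_v^{\BP}(t)$ as a subgradient. Moreover $0\le\FB(t)-\En-nt\le\log Q(e^{-2t}z)\to0$. Hence
\begin{equation}\label{eq:bethe-int}
\FB-\En=\int_0^\infty\sum_v\big(1-m_v^{\BP}(t)\big)\,dt,
\qquad 0\le1-m_v^{\BP}(t)\le1-\tanh t,
\end{equation}
where the last inequality follows from $a\oplus b\ge a$.

The next bound is due to Augeri \cite{Augeri}, up to the constant. We include a short proof.

\begin{lemma}\label{lem:mf}
For every Ising model, $\F\le\F^*+\sqrt n\,\|J\|_F$.
\end{lemma}

\begin{proof}
Let $\sigma\sim P$ and $Y_v=\E[\sigma_v\mid\sigma_1,\dots,\sigma_{v-1}]$. The entropy of $\sigma$ is $\sum_v\E H(Y_v)$, and $\E Y=\E\sigma$. Since $\F$ is the expected exponent plus the entropy,
\[
\F-\F^*\le\tfrac12\E\big[(\sigma+Y)^TJ(\sigma-Y)\big]\le\sqrt n\;\E\|J(\sigma-Y)\|_2 .
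\]
The coordinates of $\sigma-Y$ are orthogonal and have second moments at most $1$. Thus $\E\|J(\sigma-Y)\|_2^2\le\|J\|_F^2$.
\end{proof}

\section{Query complexity in a positive field}\label{sec:field}

Throughout this section $M\ge2304$, and we consider a ferromagnet in which every vertex is either pinned or has $d_v\le M$. Put
\[
\ell=\log(2M),\qquad\Lambda=12M^3,\qquad\gamma=\frac1{6M^4}.
\]

\subsection{A recursion for ratios of correlations}

For $a\in[0,1]^n$, $T\subseteq[n]$ and complex $\theta$ with $\Re\theta>0$, let
\[
Z_\theta(a,T)=\sum_\sigma\Big(\prod_{v\in T}\sigma_v\Big)
\exp\Big(\sum_{v<w}a_va_wJ_{vw}\sigma_v\sigma_w+\sum_v\big(h_v+\theta(1+a_v)\big)\sigma_v\Big).
\]
The sum is over configurations that respect the pins. The coordinate $a_v$ switches on the edges at $v$, together with half of the additional field. That part of the field will make the recursion contract.

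A \emph{state} is a triple $s=(a,T,v)$. The quantities we estimate are
\[
u_\theta(s)=\log\frac{Z_\theta(a,T\triangle\{v\})}{Z_\theta(a,T)} .
\]
In particular, $u_\theta(\mathbf1,\emptyset,v)=\log m_v(2\theta)$ for $\theta>0$.

\begin{lemma}\label{lem:analytic}
For every state $s$, the function $u_\theta(s)$ has a branch that is analytic on $\Re\theta>0$, real for real $\theta$, and satisfies
\[
|u_\theta(s)|\le\log\coth(\Re\theta)\le\log(1+1/\Re\theta).
\]
\end{lemma}

\begin{proof}
Let $Q$ be the polynomial of the couplings $a_va_wJ_{vw}$. Set $z_w=0$ for pinned $w$. For other $w$, set $z_w=\pm e^{-2(h_w+\theta(1+a_w))}$, with the minus sign exactly when $w\in T$. Then $Z_\theta(a,T)$ equals $Q(z)$ times a nonzero factor that does not depend on $T$. Replacing $T$ by $T\triangle\{v\}$ negates $z_v$. The ratio is therefore $(1-r)/(1+r)$, where $r=z_vQ_1/Q_0$. By \eqref{eq:ly}, $r$ is analytic in $\theta$ and $|r|\le e^{-2\Re\theta}$. Take $u_\theta(s)=-2\artanh r$, and use $|\artanh r|\le\artanh|r|$.
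\end{proof}

Now fix a real $\theta\in[1/M,M]$ and write $u=u_\theta$, so that $|u|\le\ell$. For $c\in[0,M]$ and $y=(y_0,y_1,y_2)$, define
\[
\psi_c(y)=y_0+\frac1\Lambda\Big[e^{-y_0}(\theta+ce^{y_1})-e^{y_0}(\theta+ce^{y_2})\Big].
\]
To \emph{expand} a state $s=(a,T,v)$, we use one query to do the following.
\begin{enumerate}
\item If $v$ is pinned, stop with value $0$.
\item Draw an exponential variable $\xi$ of rate $\Lambda$. If $\xi\ge a_v$, stop with value $\log\tanh(h_v+\theta)$ if $v\notin T$, and with its negative if $v\in T$.
\item Otherwise let $b$ be $a$ with $a_v$ replaced by $a_v-\xi$. Draw a random neighbor $w$ of $v$ (take $w=v$ if $d_v=0$). Return $c=a_wd_v$ and the states
\[
s_0=(b,T,v),\qquad s_1=(b,T,w),\qquad s_2=(b,T\triangle\{v\},w).
\]
\end{enumerate}

\begin{lemma}\label{lem:recursion}
Let $W$ be the stopping value if the expansion of $s$ stops, and let $W=\psi_c(u(s_0),u(s_1),u(s_2))$ otherwise. Then $u(s)=\E W$.
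\end{lemma}

\begin{proof}
This is clear if $v$ is pinned. Otherwise,\[
\frac{\partial Z_\theta(a,T)}{\partial a_v}
=\theta Z_\theta(a,T\triangle\{v\})+\sum_wa_wJ_{vw}Z_\theta(a,T\triangle\{v\}\triangle\{w\}).
\]
Apply this to $T\triangle\{v\}$ and to $T$. It gives
\[
\frac{\partial u(s)}{\partial a_v}
=e^{-u(s)}\Big(\theta+\sum_wa_wJ_{vw}e^{u(a,T,w)}\Big)
-e^{u(s)}\Big(\theta+\sum_wa_wJ_{vw}e^{u(a,T\triangle\{v\},w)}\Big).
\]
Let $f(a_v)$ denote $u(s)$ as a function of $a_v$ alone. The last display shows that, given $\xi<a_v$, the mean of $W$ is $(f+f'/\Lambda)(a_v-\xi)$. When $a_v=0$, the spin $\sigma_v$ decouples, so $f(0)$ is the value in step 2. The lemma now follows from the identity
\[
f(a_v)=e^{-\Lambda a_v}f(0)+\int_0^{a_v}\Lambda e^{-\Lambda\xi}\,(f+f'/\Lambda)(a_v-\xi)\,d\xi .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:psi}
For $c\in[0,M]$ and $y,y'\in[-\ell,\ell]^3$, we have $|\psi_c(y)|\le\ell+1$ and
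\[
\|\nabla\psi_c(y)\|_1\le1-\gamma,\qquad
|\psi_c(y')-\psi_c(y)-\nabla\psi_c(y)\cdot(y'-y)|\le2\|y'-y\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
Let $\Sigma=\theta e^{-y_0}+ce^{y_1-y_0}+\theta e^{y_0}+ce^{y_0+y_2}$. Then $\Sigma\le4M^2+8M^3\le\Lambda$, which gives the first claim. It also shows that $\partial_0\psi_c=1-\Sigma/\Lambda\ge0$. Since $|\partial_1\psi_c|+|\partial_2\psi_c|=(ce^{y_1-y_0}+ce^{y_0+y_2})/\Lambda$, we obtain
\[
\|\nabla\psi_c(y)\|_1=1-\frac{2\theta\cosh y_0}\Lambda\le1-\gamma .
\]
Each of the four exponents in $\Sigma$ is a linear form of $\ell_1$-norm at most $2$. Throughout the box, the second derivative of $\psi_c$ in a direction $\zeta$ therefore has absolute value at most $4\|\zeta\|_\infty^2$. Taylor's theorem gives the last claim.
\end{proof}

\subsection{Correcting an estimate via Newton's method}

\begin{defn}
An \emph{$\alpha$-estimator at $\theta$} is a randomized procedure which, given any state $s$, returns $Y\in[-\ell,\ell]$ with $\E(Y-u_\theta(s))^2\le\alpha^2$. Different calls use independent randomness.
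\end{defn}

Clipping an estimate to $[-\ell,\ell]$ cannot increase its error, and we do so without further mention.

\begin{lemma}\label{lem:newton}
Let $\theta\in[1/M,M]$ and $\alpha\le M^{-9}$. Given an $\alpha$-estimator at $\theta$, there is an $\alpha^{3/2}$-estimator at $\theta$ that uses $\alpha^{-O(1)}$ calls to it and $\alpha^{-O(1)}$ expansions.
\end{lemma}

\begin{proof}
We define random variables $X_N(s)$ recursively, with $X_0(s)=0$. For $N\ge1$, expand $s$. If the expansion stops, return its value. Otherwise, call the given estimator on $s_0,s_1,s_2$ to obtain $y\in[-\ell,\ell]^3$, and put $g=\nabla\psi_c(y)$. Choose $j\in\{0,1,2\}$ with probability $|g_j|$, and choose nothing with the remaining probability. Return
\[
X_N(s)=\psi_c(y)-g\cdot y+\sign(g_j)\,X_{N-1}(s_j).
\]
The last term uses fresh randomness and is omitted if nothing was chosen. There is at most one recursive call, so $X_N$ uses at most $N$ expansions and $3N$ calls to the estimator. Also, $|X_N|\le3\ell N$.

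Let $B_N=\sup_s|\E X_N(s)-u(s)|$, and write $y^*=(u(s_0),u(s_1),u(s_2))$. If the expansion stops, then $X_N(s)=W$. Otherwise, conditionally on the expansion and on $y$, the mean of $X_N(s)-W$ is
\[
\Big[\psi_c(y)+g\cdot(y^*-y)-\psi_c(y^*)\Big]+\sum_jg_j\big(\E X_{N-1}(s_j)-u(s_j)\big).
\]
Given the expansion, $\E\|y-y^*\|_\infty^2\le3\alpha^2$. Lemmas~\ref{lem:recursion} and~\ref{lem:psi} therefore give
\[
B_N\le6\alpha^2+(1-\gamma)B_{N-1},\qquad B_0\le\ell .
\]
For $N=\lceil\gamma^{-1}\log(\ell/\alpha^2)\rceil$, it follows that $B_N\le6\alpha^2/\gamma+\alpha^2$.

Average $\lceil(3\ell N/\alpha^2)^2\rceil$ independent copies of $X_N(s)$. The standard deviation of the average is at most $\alpha^2$. Its root mean square error is thus at most $8\alpha^2/\gamma=48M^4\alpha^2$. This is at most $\alpha^{3/2}$, because $\alpha\le M^{-9}$ and $\sqrt M\ge48$.
\end{proof}

\subsection{Lowering the field via extrapolation}

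\begin{lemma}\label{lem:extrapolate}
Let $\theta\in[1/M,M/2]$ and $\alpha=M^{-9}$. Given $\alpha^5$-estimators at all points of $[1.01\,\theta,\,1.02\,\theta]$, there is an $\alpha$-estimator at $\theta$ that uses $O(\log M)$ calls to them.
\end{lemma}

\begin{proof}
Fix $s$ and let $f(z)=u_{\theta(1+z/100)}(s)$. By Lemma~\ref{lem:analytic}, $f$ is analytic on the disc $|z|\le50$, where $|f|\le\log(1+2M)\le2\ell$. Let $f_K$ be its Taylor polynomial of degree $K$ at $0$. Cauchy's estimate gives, for $|z|\le2$,
\[
|f(z)-f_K(z)|\le2\ell\sum_{i>K}25^{-i}\le\ell\,25^{-K}.
\]
Take the nodes $z_j=1+j/K$ for $0\le j\le K$, and the Lagrange weights $\omega_j=\prod_{i\ne j}z_i/(z_i-z_j)$. Then $\sum_j\omega_jf_K(z_j)=f_K(0)=f(0)$, and
\[
\sum_j|\omega_j|\le\sum_j\frac{(2K)^K}{j!\,(K-j)!}=\frac{(4K)^K}{K!}\le(4e)^K\le11^K .
\]
We return $\sum_j\omega_jY_j$, where $Y_j$ is the given estimate of $f(z_j)$. By the triangle inequality in $L^2$, the root mean square error is at most $\ell\,2^{-K}+11^K\alpha^5$.

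Choose $K=\lceil\log_2(2\ell/\alpha)\rceil$. The first term is at most $\alpha/2$. Since $11\le2^{7/2}$ and $4\ell\le M$, the second is at most $(4\ell/\alpha)^{7/2}\alpha^5\le\alpha/M$.
\end{proof}

\begin{proposition}\label{prop:estimator}
For every $\theta\in[1/M,M]$ and $\delta\in(0,1/2]$, there is a $\delta$-estimator at $\theta$ that runs in time $M^{O(\log M)}\delta^{-O(1)}$ on the states $(\mathbf1,\emptyset,v)$.
\end{proposition}

\begin{proof}
Let $\alpha=M^{-9}$ and $\theta_k=\max\{1/M,\ 1.01^{-k}M/2\}$. We construct $\alpha$-estimators at all $\theta\in[\theta_k,M]$ by induction on $k$. For $k=0$ we return $0$, which is valid because $\log\coth(M/2)\le3e^{-M}\le\alpha$.

Suppose that $\theta\in[\theta_{k+1},\theta_k)$. Then $[1.01\,\theta,\,1.02\,\theta]\subseteq[\theta_k,M]$. As $(3/2)^4>5$, four applications of Lemma~\ref{lem:newton} give $\alpha^5$-estimators on this interval. Lemma~\ref{lem:extrapolate} then gives an $\alpha$-estimator at $\theta$. It uses $M^{O(1)}$ expansions and calls to the estimators of stage $k$. After $O(\log M)$ stages we reach $\theta_k=1/M$, with $M^{O(\log M)}$ steps in total.

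If $\delta<\alpha$, apply Lemma~\ref{lem:newton} until the error is at most $\delta$. The logarithms of the successive errors form a geometric progression, so this multiplies the number of steps by $\delta^{-O(1)}$.

We store a state as the list of changes made to $(\mathbf1,\emptyset)$. Each expansion adds at most two entries, so handling these lists at most squares the bound.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:mag}}

\begin{proof}[Proof of Theorem~\ref{thm:mag}]
Subtract $h$ from every field. Apply Proposition~\ref{prop:estimator} with $\theta=h/2$, $M=\max\{2304,L,2/h\}$ and accuracy $\delta/4$. The value $u_\theta(\mathbf1,\emptyset,v)$ is $\log m_v$ in the original model. By Markov's inequality, the estimate is within $\delta$ of it with probability at least $15/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Pin every vertex with $d_v>4L/\epsilon$; one query reveals whether a vertex is pinned. There are at most $\epsilon n/4$ such vertices, so $\Phi$ changes by at most $\epsilon n/4$ by Lemma~\ref{lem:basic}(a).

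Let $t_0=\epsilon/4$ and $t_1=\log(4/\epsilon)$. In the pinned model, restricting the integral of Lemma~\ref{lem:basic}(b) to $[t_0,t_1]$ changes it by at most $(t_0+e^{-2t_1})n\le\epsilon n/2$.

Choose $v\in[n]$ and $t\in[t_0,t_1]$ uniformly at random. Apply Proposition~\ref{prop:estimator} with $M=\max\{2304,8L/\epsilon\}$, $\theta=t/2$ and $\delta=\epsilon/(8t_1)$. This gives an estimate $Y$ of $\log m_v(t)\le0$. Then $\hat m=\min\{1,e^Y\}$ satisfies $\E|\hat m-m_v(t)|\le\delta$. The variable
\[
n(t_1-t_0)(1-\hat m)
\]
lies in $[0,nt_1]$, and its mean is within $\epsilon n/8$ of the restricted integral. Let $\hat\Phi$ be the average of $O(t_1^2/\epsilon^2)$ independent copies. By Chebyshev's inequality, $\hat\Phi$ is within $\epsilon n/8$ of its mean with probability at least $9/10$. The four errors sum to $\epsilon n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bp}}

\subsection{Levels and the stopped walk}

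Break each expression in \eqref{eq:bp} into a chain of binary operations. The chain begins with a \emph{leaf} of value $\eta_v$. Every later node $s$ has two children: the preceding node $s_1$ of the chain, and the last node $s_2$ in the chain of an incoming message $x_{u\to v}$. Its value is
\[
x_s=a_1\oplus a_2,\qquad a_1=x_{s_1},\qquad a_2=\tau_{uv}\,x_{s_2}.
\]
There are finitely many nodes, and the child relation may have cycles. The children of a node can be found in time $O(\Delta)$.

Let $\lambda=1/20$ and $K=\lceil\lambda^{-1}\log\coth h\rceil$. For $0\le k\le K$, \emph{level $k$} is the system in which each $\eta_v$ is replaced by $\eta_v^{k/K}$. Level $K$ is the given system, and at level $0$ all values equal $1$.

Fix a level. At a non-leaf node $s$, write $\bar\imath=3-i$ for $i\in\{1,2\}$, and define
\begin{equation}\label{eq:walk}
\mu=a_1a_2,\qquad\pi_i=\frac{a_i}{a_1+a_2},\qquad
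p_i=\frac{\partial\log x_s}{\partial\log a_i}=\pi_i\,\frac{1-a_{\bar\imath}^2}{1+\mu},\qquad
\kappa=\frac{2\mu}{1+\mu}.
\end{equation}
We suppress the dependence of these quantities on $s$. From
\begin{equation}\label{eq:swap}
\pi_ia_{\bar\imath}^2=\mu\,\pi_{\bar\imath}
\end{equation}
we get $p_1+p_2+\kappa=1$. At a leaf, set $\kappa=1$ and read sums over children as empty.

The \emph{stopped walk} moves from $s$ to $s_i$ with probability $p_i$, and stops at $s$ with probability $\kappa$. Let $U(s)$ be the node at which it stops when started from $s$. Since $\kappa>0$ at every node, for each function $g$ the system
\begin{equation}\label{eq:harmonic}
f_s=\sum_ip_if_{s_i}+\kappa\,g_s
\quad\text{has the unique solution}\quad f_s=\E\,g_{U(s)} .
\end{equation}

A \emph{coin for $f$} is a procedure that returns an independent bit of mean $f$ on each call. At every level we construct three samplers, each of which takes a node $s$ as input:
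\[
\text{a coin for }x_s,\qquad\text{a coin for }\pi_1\text{ (if $s$ is not a leaf)},\qquad\text{a sample of }U(s).
\]

Coins for $f$ and $g$ give coins for $fg$ and $1-f$. They also give a coin for $1/(1+f)$, as follows. With probability $1/2$, output $1$. Otherwise flip the coin for $f$, output $0$ if it shows $1$, and start again if it shows $0$. This takes at most two rounds in expectation.

We also use the following \emph{selection rule}. Suppose that $F_1,\dots,F_r$ are nonnegative combinations of products of quantities for which we have coins, and that all the coefficients together sum to at most $1$. Then we can produce outcome $j$ with probability $F_j$, and no outcome otherwise. To do so, choose a product with probability equal to its coefficient and flip its factors. If all of them show $1$, output the index $j$ to which the product belongs.

\subsection{Comparing consecutive levels}

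Let unprimed quantities refer to level $k$ and primed ones to level $k+1$. At each leaf, $\eta_v^{1/K}\ge e^{-\lambda}\ge1-\lambda$, so $(1-\lambda)x_s\le x_s'\le x_s$. The operation $\oplus$ is increasing in both arguments, and
\begin{equation}\label{eq:subhom}
(\rho a)\oplus(\rho b)\ge\rho\,(a\oplus b)\qquad\text{for }0\le\rho\le1 .
\end{equation}
By induction on the BP iteration, $(1-\lambda)x_s\le x'_s\le x_s$ holds at every node. We may therefore write
\[
y_s=\frac{x_s'}{x_s}=1-\lambda q_s,\qquad q_s\in[0,1].
\]
Abbreviate $y_i=y_{s_i}$ and $q_i=q_{s_i}$. Note that $\mu'=\mu y_1y_2$ and $1-y_1y_2=\lambda(q_1+y_1q_2)$.

The point of the next lemma is that both correction terms are nonnegative and carry the factor $\kappa$.

\begin{lemma}\label{lem:identities}
At every non-leaf node $s$,
\begin{align}
q_s&=\sum_ip_iq_i+\kappa\,G_s,\label{eq:q}\\
\frac{y_s}{y_i}\,p_i'&=p_i+\kappa\,E_i,\label{eq:p}
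\end{align}
where
\begin{align*}
G_s&=\frac\lambda2\Big[q_1q_2+(q_1+y_1q_2)\,q_s\Big],\\
E_i&=\frac\lambda2\Big[\pi_{\bar\imath}\,q_{\bar\imath}\,(1+y_{\bar\imath})
+\pi_i\big(1-(a'_{\bar\imath})^2\big)(q_1+y_1q_2)\,\frac{2+\mu+\mu'}{(1+\mu')^2}\Big].
\end{align*}
\end{lemma}

\begin{proof}
The definition of $\oplus$ gives
\begin{equation}\label{eq:y}
(1+\mu')\,y_s=(1+\mu)(\pi_1y_1+\pi_2y_2).
\end{equation}
Put $e_i=1-y_i$ and $e_s=1-y_s$. Subtract \eqref{eq:y} from $1+\mu'$, and use $1-y_1y_2=e_1+e_2-e_1e_2$. This gives
\[
(1+\mu')\,e_s=\sum_i\big((1+\mu)\pi_i-\mu\big)e_i+\mu e_1e_2 .
\]
By \eqref{eq:swap}, $(1+\mu)\pi_i-\mu=(1+\mu)p_i$. Add $\mu(1-y_1y_2)e_s$ to both sides and divide by $\lambda(1+\mu)$ to obtain \eqref{eq:q}.

Let $R=(1+\mu)/(1+\mu')$. By \eqref{eq:y}, $\pi_i'=\pi_iy_iR/y_s$. Hence
\begin{align*}
\frac{y_s}{y_i}\,p_i'-p_i
&=\frac{\pi_i}{1+\mu}\Big[R^2\big(1-(a'_{\bar\imath})^2\big)-(1-a_{\bar\imath}^2)\Big]\\
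&=\frac{\pi_i}{1+\mu}\Big[a_{\bar\imath}^2(1-y_{\bar\imath}^2)+(R^2-1)\big(1-(a'_{\bar\imath})^2\big)\Big].
\end{align*}
Now \eqref{eq:p} follows from \eqref{eq:swap} and $R^2-1=\mu(1-y_1y_2)(2+\mu+\mu')/(1+\mu')^2$.
\end{proof}

\begin{lemma}\label{lem:qcoin}
For every node $s$, there are coins for $q_s$ and $y_s$ that use at most two samples of $U(\cdot)$ in expectation.
\end{lemma}

\begin{proof}
A coin for $y_s=1-\lambda q_s$ needs at most one flip of the coin for $q_s$. At a leaf, $q_s$ is an explicit number, and we put $G_s=q_s$. By \eqref{eq:harmonic} and \eqref{eq:q}, $q_s=\E\,G_{U(s)}$.

To flip the coin for $q_s$, sample $u=U(s)$ and flip a coin for $G_u$. If $u$ is not a leaf, do this by the selection rule, flipping the required $q$-coins recursively. The expression $G_u$ has three products, each with coefficient $\lambda/2$ and at most three factors. The expected number of direct recursive calls is thus at most $9\lambda/2<1/2$. So the expected number of calls at depth $D$ is at most $2^{-D}$, and the expected total is at most $2$.

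For correctness, replace the calls at depth $D$ by ideal coins. By induction on $D$, the resulting bit has mean exactly $q_s$. It differs from the actual output with probability at most $2^{-D}$. Let $D\to\infty$.
\end{proof}

\begin{lemma}\label{lem:level}
Each sampler of level $k+1$ can be implemented with an expected $O(1)$ calls to the samplers of level $k$ and expected additional time $O(\Delta)$.
\end{lemma}

\begin{proof}
A coin for $x_s'=x_sy_s$ is immediate from Lemma~\ref{lem:qcoin}. To sample from $\pi'$, draw $i$ from $\pi$, accept it with probability $y_i\ge1-\lambda$, and repeat until acceptance.

It remains to sample $U'(s)$. At each node, define $A=y_s\kappa'/(4\kappa)$. At a leaf $A=y_s/4$, and elsewhere
\[
A=\frac14\,y_sy_1y_2\,\frac{1+\mu}{1+\mu'} .
\]
We have coins of constant expected cost for
\[
q_i,\quad y_i,\quad y_s,\quad\pi_i,\quad\mu,\quad\mu',\quad1-(a_i')^2,\quad\frac1{1+\mu'} .
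\]
In terms of these, the coefficients of each $E_i$ sum to $\frac\lambda2(2+8)=\frac14$, and those of $A$ sum to at most $\frac12$. The selection rule therefore applies to $E_1,E_2,A$.

A \emph{trial from $s$} first samples $u=U(s)$. It then uses the values of $E_1,E_2,A$ at $u$, with $E_i=0$ if $u$ is a leaf. With probability $E_i$, it continues as a trial from the child $u_i$. With probability $A$, it outputs $u$. Otherwise it fails. Since $E_1+E_2\le1/2$, a trial lasts at most two rounds in expectation.

Fix a node $w$, and let $f_s$ be the probability that a trial from $s$ outputs $w$. Condition on the first step of the stopped walk and apply \eqref{eq:p}:
\[
f_s=\sum_i(p_i+\kappa E_i)f_{s_i}+\kappa A\,\mathbf1_{s=w}
=\sum_i\frac{y_s}{y_i}\,p_i'f_{s_i}+\frac{y_s}4\,\kappa'\,\mathbf1_{s=w}.
\]
So $4f_s/y_s$ solves \eqref{eq:harmonic} at level $k+1$, with $g_s=\mathbf1_{s=w}$. By uniqueness,
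\[
f_s=\frac{y_s}4\,\Pr[U'(s)=w].
\]
A trial thus succeeds with probability $y_s/4\ge1/5$, and given success its output has exactly the law of $U'(s)$. We repeat trials from $s$ until one succeeds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bp}]
At level $0$, all the quantities in \eqref{eq:walk} are explicit. Moreover $p_2=0$, because $a_1=1$. The walk stays within one chain, so all three samplers take time $O(\Delta)$.

Let $T_k$ be the largest expected time of a sampler of level $k$, over all input nodes. Every call uses fresh randomness, so its expected time given the past is at most $T_k$. Lemma~\ref{lem:level} therefore gives $T_{k+1}\le C(T_k+\Delta)$ for an absolute constant $C$. Since $K=O(\log(1/h))$, we get $T_K\le\Delta h^{-O(1)}$. This proves (a).

For (b), restrict the integral in \eqref{eq:bethe-int} to $[t_0,t_1]$, where $t_0=\epsilon/4$ and $t_1=\log(4/\epsilon)$. This changes it by at most $\epsilon n/2$. Draw $v$ and $t\in[t_0,t_1]$ uniformly, and use (a) to produce a bit $B$ with mean $m_v^{\BP}(t)$. Then $n(t_1-t_0)(1-B)$ is an unbiased estimate of the restricted integral. Averaging $O(t_1^2/\epsilon^2)$ copies completes the proof.
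\end{proof}

\section{Proof of Theorem~\ref{thm:poly}}

We first record a quantitative form of the fact that BP is accurate on tree-like ferromagnets \cite{DM}.

\begin{lemma}\label{lem:tree}
Suppose that $\eta_w\ge\eta>0$ for all $w$, and that the ball of radius $r$ around $v$ induces a tree. Then $|m_v-m_v^{\BP}|\le(1+\eta)^{-r}\log(1/\eta)$.
\end{lemma}

\begin{proof}
Run \eqref{eq:bp} on the ball towards $v$, starting the message from each vertex $w$ at distance $r$ either at $\eta_w$ or at $1$. The two results $m^-\le m^+$ are the magnetizations with free and with plus boundary conditions. Griffiths' inequality \cite{Griffiths} says that magnetizations of a ferromagnet increase with the couplings and fields, so $m_v\in[m^-,m^+]$. Monotonicity of $\oplus$ gives $m_v^{\BP}\in[m^-,m^+]$.

The two sets of initial messages differ by at most $\log(1/\eta)$ in logarithm. Each later value has the form $\eta_w\oplus b$, where $b$ combines the incoming messages. By \eqref{eq:subhom}, $\log b$ changes by no more than the largest change in the logarithm of an incoming message. By \eqref{eq:walk},
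\[
\frac{\partial\log(\eta_w\oplus b)}{\partial\log b}\le\frac b{\eta_w+b}\le\frac1{1+\eta}.
\]
Hence $m^+-m^-\le\log(m^+/m^-)\le(1+\eta)^{-r}\log(1/\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We reduce to bounded degree by random sparsification. Let $D=L/\epsilon^2$ and $J'_{vw}=N_{vw}/D$, where the $N_{vw}=N_{wv}$ are independent Poisson variables with means $DJ_{vw}$.

For each set $S$, the variable $N_S=DJ'(S,S^c)$ is Poisson with mean at most $DLn/2$. Thus $\E e^{\zeta(N_S-\E N_S)}\le e^{\zeta^2DLn/2}$ for $|\zeta|\le1$. Take $\zeta=\pm(DL)^{-1/2}$, sum over both signs and all $S$, and apply Jensen's inequality. This yields $\E\max_S|N_S-\E N_S|\le2n\sqrt{DL}$. From the definition of $Q$ and the Poisson variance, we conclude that
\begin{equation}\label{eq:sparse}
\E|\Phi(J')-\Phi(J)|\le4\epsilon n,\qquad\E\|J'\|_F^2\le\|J\|_F^2+\epsilon^2n .
\end{equation}

Call $v$ \emph{heavy} if its weighted degree in $J$ or in $J'$ exceeds $L/\epsilon$. By Markov's inequality, the expected number of heavy vertices is at most $2\epsilon n$. Pin them in the model $J'$. Equivalently, delete them and add their couplings to the fields of their neighbors. Call the resulting ferromagnet the \emph{reduced model}. Its maximum degree is at most $\Delta=DL/\epsilon$. By \eqref{eq:sparse} and Lemma~\ref{lem:basic}(a), its value of $\Phi$ differs from the original one by $O(\epsilon n)$ in expectation.

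We claim that the reduced model also satisfies $\E|\F-\FB|=O(\epsilon n)$. Under (i), this follows from $\F^*\le\FB\le\F$, Lemma~\ref{lem:mf} and \eqref{eq:sparse}.

Under (ii), compare the integrals in Lemma~\ref{lem:basic}(b) and \eqref{eq:bethe-int}. Each of the at most $\epsilon n$ exceptional vertices contributes at most $\int_0^\infty(1-\tanh t)\,dt=\log2$ to the difference. The ball around any other vertex is still a tree in the reduced model. For such a vertex, the ranges $t<\epsilon$ and $t>\log(1/\epsilon)$ contribute $O(\epsilon)$. In between, apply Lemma~\ref{lem:tree} with $\eta=\tanh\epsilon$. Since $\eta\ge\log(1+\eta)\ge\epsilon/2$, it bounds the difference of the integrands by $\epsilon^3\log(2/\epsilon)$, which also contributes $O(\epsilon)$. This proves the claim.

We now run the estimator of Theorem~\ref{thm:bp}(b) on the reduced model, drawing $v$ from $[n]$ and letting heavy vertices contribute zero. The model is generated only where it is needed. To \emph{open} a vertex $v$ with $d_v\le L/\epsilon$, make a Poisson number of queries at $v$, with mean $Dd_v\le\Delta$. For each unopened $w$, let $N_{vw}$ be the number of times that $w$ was returned. For each opened $w$, keep the value recorded earlier. By Poisson splitting, this has the same law as drawing $J'$ in advance.

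Opening a vertex reveals whether it is heavy. The adjacency list and field of a vertex that is not heavy are found by testing its at most $\Delta$ neighbors. The expected number of steps is therefore $\poly(L/\epsilon)$, and we abort after $100$ times this bound. Looking up recorded values adds polynomial overhead. Markov's inequality, applied to the two expected errors above, shows that the total error is $O(\epsilon n)$ with probability at least $9/10$.
\end{proof}

\appendix
\section{Appendix: Lower bound for fields of both signs}

Let $\nu(G)$ be the size of a maximum matching of $G$.

\begin{theorem}[{\cite[Theorem~2]{BRR}}]\label{thm:brr}
Let $\delta\le0.01$ and $\log^4N\le\Delta\le N^\delta$. Estimating $\nu(G)$ to within $\delta N$ with probability $0.51$, for bipartite graphs with $N$ vertices and maximum degree $\Delta$, requires $\Delta^{\Omega(1/\delta)}$ adjacency list queries.
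\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that such an algorithm exists for some $A$. For large $N$, take
\[
\Delta=\big\lceil\exp\big((\log N)^{1/(A+1)}\big)\big\rceil,\qquad
\delta=\frac{\log\Delta}{\log N},\qquad K=\frac{10}\delta .
\]
These parameters satisfy the hypotheses of Theorem~\ref{thm:brr}.

Given $G=(V,E)$ as in that theorem, let $G'$ be its bipartite double cover, on $V\times\{0,1\}$. It consists of two copies of $G$, and the side of each vertex is known. Put $o_u=(1+\sigma_u)/2$ on side $0$ and $o_u=(1-\sigma_u)/2$ on side $1$, and let
\[
f(\sigma)=K\Big(\sum_uo_u-\sum_{uw\in E(G')}o_uo_w\Big).
\]
Expanding shows that $f$ is the constant $c_0=K(N-|E|/2)$ plus the exponent of an Ising model on $n=2N$ vertices. Its couplings equal $K/4$, and $d_u,|h_u|\le L:=K\Delta$. A query to this model can be simulated with $O(\Delta)$ queries to $G$.

If both ends of an edge have $o=1$, changing one of them to $0$ does not decrease $f$. So $\max f$ is $K$ times the independence number of $G'$, and by K\H{o}nig's theorem $\max f=2K(N-\nu(G))$. It follows that
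\[
0\le\F+c_0-2K(N-\nu(G))\le2N\log2 .
\]
Estimate $\F$ to within $2N$ by the supposed algorithm. Estimate $c_0$ to within $N$, with probability $9/10$, by sampling $O(K^2\Delta^2)$ degrees. With probability at least $4/5$, this determines $\nu(G)$ to within $5N/(2K)=\delta N/4$.

Since $\log L=O((\log N)^{1/(A+1)})$, we have made $N^{o(1)}$ queries. Theorem~\ref{thm:brr} requires $\Delta^{\Omega(1/\delta)}=N^{\Omega(1)}$, a contradiction.
\end{proof}

\end{document}
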